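\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Graph}{Graph}
\newcommand{\ccone}{\overline{\operatorname{cone}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Lagrange Process Theorem\\ for Convex Vector Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo Padial obtained a multiplier rule for convex vector programs in which the multiplier is a closed convex process. We give a short proof of it by computing the set of values of the unconstrained program. After a translation, this set is the closed cone generated by the feasible values and the order cone. Each assertion of the theorem follows from this identity in a few lines. The argument also weakens both bounded base hypotheses.
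\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C25, 90C48

\section{Introduction and Main Result}

A multiplier rule replaces a constrained program by an unconstrained one. In scalar convex programming the multiplier is a linear functional \cite[Chapter 8]{Lu}. For vector programs, set-valued objects have also served as multipliers or dual variables, for instance in \cite{TS,HL}. In \cite{GM1}, Garc\'ia-Casta\~no and Melguizo Padial attached a closed convex process, the \emph{Lagrange process}, to each feasible value of a convex vector program, and proved that it preserves several kinds of minimality. They later obtained multiplier rules for convex \cite[Theorem 3.9]{GM2} and nonconvex \cite[Theorem 3.5]{GM3} set-valued programs. These later rules deal with minimal and nondominated points, and they require a strict separation property which the Lagrange process may lack.

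Our purpose is to give an elementary proof of the main result of \cite{GM1}, which reads as follows. The terminology is explained in later sections.

\begin{theorem}[{\cite[Theorem 1.1]{GM1}}]\label{main}
Let $X,Y,Z$ be normed spaces, and let $Y$ and $Z$ be ordered by cones $Y_+\neq Y$ and $Z_+$ with non-empty interior. Let $\Omega\subset X$ be convex, let $f:\Omega\to Y$ be $Y_+$-convex, and let $g:\Omega\to Z$ be $Z_+$-convex. Suppose that $g(x_1)\in-\Int Z_+$ for some $x_1\in\Omega$. Let $y_0=f(x_0)$, where $x_0\in\Omega$ and $g(x_0)\le0$. Then the Lagrange process $L:Z\rightrightarrows Y$ at $y_0$ is a closed convex process with the following properties. If $y_0$ is a minimal point of
\[
\text{Min } f(x)\quad\text{subject to } x\in\Omega,\ g(x)\le0, \tag{$P$}
\]
then it is a weak minimal point of
\[
\text{Min } f(x)+L(g(x))\quad\text{subject to } x\in\Omega. \tag{$D$}
\]
Moreover:
\begin{itemize}
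\item[(i)] If $Y_+\setminus\{0\}$ is open or $\Graph(L)$ has a bounded base, then $y_0$ is minimal for $(P)$ exactly when it is minimal for $(D)$.
\item[(ii)] If $Y_+$ is pointed, then $y_0$ is positive (resp.\ Henig global, Henig) minimal for $(P)$ exactly when it is so for $(D)$.
\item[(iii)] If $Y_+$ has a bounded base, then $y_0$ is super efficient for $(P)$ exactly when it is so for $(D)$.
\end{itemize}
\end{theorem}

Two conventions need comment. First, $Y_+\ne Y$ is tacit in \cite{GM1}. It is necessary, since for $Y_+=Y$ every point of a set is minimal and none is weak minimal. Second, \cite{GM1} treats two formulations of Henig minimality as equivalent, one with an open cone and one with closures. We prove (ii) for the first, which is the one used in the proof there, with no further assumption. We prove it for the second when $Y_+$ is closed. Without closedness, the second version is false for the Lagrange process (Example~\ref{ex}).

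The proof in \cite{GM1} rests on Eidelheit's separation theorem and a series of lemmas on the separating functionals. It also invokes a dual characterization of cones with a bounded base and the relations between proper efficiency notions collected in \cite{Ha}. We replace all of this by one identity (Theorem~\ref{key}): if $W$ is the set of feasible values of $(P)$, then
\[
\bigcup_{x\in\Omega}\big(f(x)+L(g(x))\big)=y_0+\ccone\,(W+Y_+-y_0).
\]
Neither the process nor the convexity of $f$ and $g$ is needed after that. The Hahn--Banach theorem appears only in the check that our description of $L$ agrees with the original one.

The ingredients have known sources. The description of $L$ through a closed conic hull was obtained, for use in sensitivity analysis, in \cite[Theorem 5.5 and its proof]{GM2}. The splitting \eqref{split} below also occurs in \cite{GM1,GM3}. Adding a small multiple of an interior point is the usual way to interchange closure and intersection, as in \cite[Theorem 6.5]{Ro}. The cone on the right of the identity is the one in Benson's definition of proper efficiency \cite{Be}. The treatment of proper minimality through larger cones comes from Henig \cite{He} and Ha \cite{Ha}, and the link between super efficiency and normal cones from Borwein and Zhuang \cite{BZ}. Our contribution is the identity and the reduction of the whole theorem to it.

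Section~\ref{s2} fixes the notation and Section~\ref{s3} proves the identity. Theorem~\ref{nec} in Section~\ref{s4} gives the first assertion of Theorem~\ref{main} and the first case of (i). In Section~\ref{s5}, Theorem~\ref{geo} gives the second case of (i), and Theorems~\ref{prop} and~\ref{super} give (ii) and (iii). Section~\ref{s6} covers set-valued programs.

\section{Preliminaries and Notation}\label{s2}

As in \cite{GM1}, a \emph{cone} is a non-empty convex set $K$ stable under multiplication by non-negative scalars. Thus $K+K\subset K$ and $K+\Int K\subset\Int K$. It is \emph{pointed} if $K\cap(-K)=\{0\}$. We put $\cone(A)=\{ta:t\ge0,\ a\in A\}$ and write $\ccone(A)$ for its closure. If $A$ is non-empty and convex, both sets are cones. If moreover $0\notin A$, then $\cone(A)$ is pointed, because $sa+ta'=0$ with $s,t>0$ and $a,a'\in A$ would put $0$ in $A$.

A \emph{base} of $K$ is a non-empty convex set $\Theta\subset K$ with $0\notin\overline\Theta$ such that each non-zero element of $K$ is uniquely a positive multiple of an element of $\Theta$. A \emph{closed convex process} is a set-valued map whose graph is a closed cone. We denote the open unit ball of $Y$ by $B$. In $Y$, the relation $y\le y'$ means $y'-y\in Y_+$, and likewise in $Z$. The map $f$ is \emph{$Y_+$-convex} if $f(\lambda x+(1-\lambda)x')\le\lambda f(x)+(1-\lambda)f(x')$ for $x,x'\in\Omega$ and $\lambda\in[0,1]$, and likewise for $g$.

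The hypotheses of Theorem~\ref{main} are in force from now on. Replacing $f$ by $f-y_0$ leaves the Lagrange process unchanged and translates the values of both programs. We may therefore assume that
\[
y_0=f(x_0)=0.
\]
The sets of values of $(P)$ and $(D)$ are
\[
W=\{f(x):x\in\Omega,\ g(x)\le0\},\qquad M=\bigcup_{x\in\Omega}\big(f(x)+L(g(x))\big).
\]
Given $0\in A\subset Y$, the point $0$ is \emph{minimal} in $A$ if $A\cap(-Y_+)\subset Y_+$, and \emph{weak minimal} in $A$ if $A\cap(-\Int Y_+)=\emptyset$. Any kind of minimality for $(P)$ refers to $A=W$, and for $(D)$ to $A=M$.

\section{The Lagrange Process and the Values of its Program}\label{s3}

In this section we define $L$ and compute $M$. Put
\[
E=\{(z,y)\in Z\times Y: g(x)\le z\text{ and }f(x)\le y\text{ for some }x\in\Omega\}.
\]
This set is convex, since $f$, $g$ and $\Omega$ are. It contains $Z_+\times Y_+$, as the choice $x=x_0$ shows. Hence $C=\ccone(E)$ is a closed cone.

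\begin{definition}\label{defL}
The \emph{Lagrange process} is the closed convex process given by $L(z)=\{y\in Y:(-z,y)\in C\}$.
\end{definition}

The next theorem is the heart of the proof.

\begin{theorem}\label{key}
$M=L(0)=\ccone(W+Y_+)$. In particular, $M$ is a closed cone containing $W$ and $Y_+$.
\end{theorem}

\begin{proof}
If $x\in\Omega$ and $y\in L(g(x))$, then
\begin{equation}\label{split}
(0,f(x)+y)=(g(x),f(x))+(-g(x),y)\in C+C\subset C.
\end{equation}
So $M\subset L(0)$. If $v\in L(0)$, then $(-g(x_0),v)=(-g(x_0),0)+(0,v)\in C$, because $-g(x_0)\in Z_+$. So $v\in f(x_0)+L(g(x_0))\subset M$.

The inclusion $\{0\}\times(W+Y_+)\subset E$ gives $\ccone(W+Y_+)\subset L(0)$. For the converse, the definition of $E$ shows that
\begin{equation}\label{slice}
(z,y)\in\cone(E)\ \text{ and }\ z\le0\quad\Longrightarrow\quad y\in\cone(W+Y_+).
\end{equation}
Let $v\in L(0)$, choose $(z_n,v_n)\in\cone(E)$ converging to $(0,v)$, and fix $\varepsilon>0$. The point $(z_n,v_n)+\varepsilon(g(x_1),f(x_1))$ lies in $\cone(E)$. Its first coordinate is $\le0$ for large $n$, since $g(x_1)\in-\Int Z_+$. By \eqref{slice}, $v_n+\varepsilon f(x_1)\in\cone(W+Y_+)$ for such $n$. Let $n\to\infty$ and then $\varepsilon\to0$.
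\end{proof}

We now check that $L$ is the process of \cite[Definition 3.7]{GM1}. That process is built from the set $\mathcal S$ of non-zero $h\in(Z\times Y)^*$ with $h\ge0$ on $E$ and $h\le0$ on $(-Z_+)\times(-Y_+)$. Its value at $z$ is the intersection of the sets
\[
L_h(z)=\{y:h(z,-y)=0\}+Y_+,\qquad h\in\mathcal S,
\]
an empty intersection being $Y$.

\begin{proposition}\label{same}
$L(z)=\bigcap_{h\in\mathcal S}L_h(z)$ for every $z\in Z$.
\end{proposition}

\begin{proof}
As $Z_+\times Y_+\subset E$, the second condition defining $\mathcal S$ follows from the first. By the Hahn--Banach theorem, $C$ is then the intersection of the half-spaces $\{h\ge0\}$, $h\in\mathcal S$. Let $h=(z^*,y^*)\in\mathcal S$, so that $z^*\ge0$ on $Z_+$ and $y^*\ge0$ on $Y_+$. If $y^*=0$, then $z^*\neq0$ is positive on $\Int Z_+$, which contradicts $h(g(x_1),f(x_1))\ge0$. Thus $y^*\ne0$, so $y^*(Y_+)=[0,\infty)$. Consequently $L_h(z)=\{y:y^*(y)\ge z^*(z)\}=\{y:h(-z,y)\ge0\}$.
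\end{proof}

\section{Necessary Optimality Condition}\label{s4}

Since $0\in W\subset M$, minimality passes from $(D)$ to $(P)$. For the opposite direction we use a simple observation.

\begin{lemma}\label{open}
Let $K\supset Y_+$ be a cone. If $W$ misses $-\Int K$, then so does $M$.
\end{lemma}

\begin{proof}
The complement of $-\Int K$ is closed. It is stable under multiplication by positive scalars and, because $Y_++\Int K\subset\Int K$, under addition of elements of $Y_+$. It contains $W$, and $0\in W$. So it contains $\ccone(W+Y_+)=M$.
\end{proof}

\begin{theorem}\label{nec}
If $0$ is minimal for $(P)$, then it is weak minimal for $(D)$. If in addition $Y_+\setminus\{0\}$ is open, then it is minimal for $(D)$.
\end{theorem}

\begin{proof}
A point $w\in W\cap(-\Int Y_+)$ would lie in $Y_+$ by minimality. Then $0=w+(-w)\in\Int Y_+$, contrary to $Y_+\ne Y$. So Lemma~\ref{open} applies with $K=Y_+$, and $M$ misses $-\Int Y_+$. If $Y_+\setminus\{0\}$ is open, it is contained in $\Int Y_+$, and hence $M\cap(-Y_+)=\{0\}$.
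\end{proof}

\section{Sufficient Optimality Conditions}\label{s5}

The remaining assertions are of two kinds. One assumes a property of the graph of $L$, and the others concern proper minimal points.

\subsection{A Geometric Condition}

A cone with a base is pointed. The following result therefore completes the proof of Theorem~\ref{main}(i), and shows that boundedness of the base plays no role.

\begin{theorem}\label{geo}
If $\Graph(L)$ is pointed, then $0$ is minimal for both $(D)$ and $(P)$.
\end{theorem}

\begin{proof}
The cone $M=L(0)$ is pointed and contains $Y_+$ and $W$. Hence
$W\cap(-Y_+)\subset M\cap(-Y_+)\subset M\cap(-M)=\{0\}$.
\end{proof}

\subsection{Conditions for Proper Minimal Points}

In this subsection $Y_+$ is pointed. Given a base $\Theta$ of $Y_+$ and $\varepsilon>0$, put $K_\varepsilon=\cone(\Theta+\varepsilon B)$, a cone containing $Y_+$. If $\varepsilon<\operatorname{dist}(0,\Theta)$, the set $\Theta+\varepsilon B$ is open, convex and misses $0$. In that case $K_\varepsilon$ is pointed and $\Int K_\varepsilon=K_\varepsilon\setminus\{0\}$.

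\begin{definition}\label{defprop}
Let $0\in A\subset Y$. In $A$, the point $0$ is:
\begin{itemize}
\item[(a)] \emph{positive minimal} if some $\varphi\in Y^*$ satisfies $\varphi>0$ on $Y_+\setminus\{0\}$ and $\varphi\ge0$ on $A$;
\item[(b)] \emph{Henig global minimal} if $A$ misses $-\Int K$ for some pointed cone $K$ with $Y_+\setminus\{0\}\subset\Int K$;
\item[(c)] \emph{Henig minimal} if $A\cap(-K_\varepsilon)=\{0\}$ for some base $\Theta$ of $Y_+$ and some $\varepsilon$ with $0<\varepsilon<\operatorname{dist}(0,\Theta)$;
\item[(d)] \emph{super efficient} if $\ccone(A)\cap(B-Y_+)$ is bounded.
\end{itemize}
\end{definition}

By scaling, (d) is unchanged if $B$ is replaced by the closed ball. Each of these properties is inherited by subsets of $A$ containing $0$, so each passes from $(D)$ to $(P)$. Only the converses need proof.

\begin{theorem}\label{prop}
If $0$ is positive (resp.\ Henig global, Henig) minimal for $(P)$, then it is so for $(D)$.
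\end{theorem}

\begin{proof}
In case (a), $\{\varphi\ge0\}$ is a closed cone containing $W+Y_+$, so it contains $M$. In case (b), apply Lemma~\ref{open} to $K$. In case (c), apply it to $K_\varepsilon$.
\end{proof}

The cone $Y_+$ is \emph{normal} if there is $N$ such that $0\le p\le q$ implies $\|p\|\le N\|q\|$. A cone with a bounded base $\Theta$ is normal. Indeed, let $0<\delta\le\|\theta\|\le m$ on $\Theta$, and write $p\in s\Theta$ and $q-p\in t\Theta$ with $s,t\ge0$. By convexity $q\in(s+t)\Theta$, so $\|p\|\le sm\le(m/\delta)\|q\|$. Thus the next result contains Theorem~\ref{main}(iii).

\begin{theorem}\label{super}
Let $Y_+$ be normal. If $0$ is super efficient for $(P)$, then it is so for $(D)$.
\end{theorem}

\begin{proof}
Let $\rho$ bound the norm on $\ccone(W)\cap(B-Y_+)$. Take $v\in\cone(W+Y_+)$ with $v\le b$ for some $b\in B$. Write $v=w+p$ with $w\in\cone(W)$ and $p\in Y_+$. From $w\le b$ we get $\|w\|\le\rho$. From $0\le p\le b-w$ we get $\|p\|\le N(1+\rho)$. Hence $\|v\|\le\rho+N(1+\rho)$. Since $B-Y_+$ is open, this bound extends to $\ccone(W+Y_+)\cap(B-Y_+)$, which equals $\ccone(M)\cap(B-Y_+)$.
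\end{proof}

This completes the proof of Theorem~\ref{main}. We end the section by comparing the two formulations of Henig minimality in \cite{GM1}. Condition (c) is the one in \cite[Theorem 5.4(iii)]{GM1}, whereas \cite[Definition 5.3(iii)]{GM1} asks that
\begin{itemize}
\item[(c$'$)] $\ccone(A)\cap(-\overline{K_\varepsilon})=\{0\}$ for some base $\Theta$ of $Y_+$ and some $\varepsilon>0$.
\end{itemize}
For closed order cones the two are known to be equivalent (see \cite{Ha}). We include the argument for completeness.

\begin{proposition}\label{closed}
If $Y_+$ is closed, then {\rm(c)} and {\rm(c$'$)} are equivalent. Hence Theorem~\ref{main}(ii) then holds for {\rm(c$'$)} as well.
\end{proposition}

\begin{proof}
Decreasing $\varepsilon$ shows that (c$'$) implies (c). Assume (c). As $K_\varepsilon\setminus\{0\}$ is open, $\ccone(A)\cap(-K_\varepsilon)=\{0\}$. So it suffices to prove $\overline{K_{\varepsilon/2}}\subset K_\varepsilon$. Let $v=\lim t_n(\theta_n+\frac\varepsilon2b_n)$ with $t_n\ge0$, $\theta_n\in\Theta$ and $b_n\in B$. Since $\|\theta_n+\frac\varepsilon2b_n\|\ge\frac\varepsilon2$, the sequence $(t_n)$ is bounded, and we may assume $t_n\to t$. If $t>0$, then $v/t\in\overline{\Theta+\frac\varepsilon2B}\subset\Theta+\varepsilon B$. If $t=0$, then $v=\lim t_n\theta_n\in Y_+\subset K_\varepsilon$.
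\end{proof}

\begin{example}\label{ex}
Closedness cannot be omitted. Take $X=Z=\R$, $Z_+=[0,\infty)$, $Y=\R^2$ and $Y_+=\{(s,t):t>0\}\cup\{0\}$. This cone is pointed, has non-empty interior, and has the base $\R\times\{1\}$. Let $\Omega=\{0\}$, $f(0)=0$ and $g(0)=-1$. Then $W=\{0\}$ satisfies (c$'$). By Theorem~\ref{key}, $M=\overline{Y_+}$ contains $(1,0)$, while $(-1,0)\in\overline{Y_+}\subset\overline{K_\varepsilon}$ for every $\Theta$ and $\varepsilon$. So $M$ does not satisfy (c$'$).
\end{example}

\section{The Set-Valued Version}\label{s6}

The same proof gives the extension stated in \cite[Theorem 6.2]{GM1}. Let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$ have non-empty values, and let the graphs of $F+Y_+$ and $G+Z_+$ be convex. Call $x\in\Omega$ feasible if $G(x)$ meets $-Z_+$.

\begin{theorem}
Suppose that $G(x_1)$ meets $-\Int Z_+$ for some $x_1\in\Omega$, and let $y_0\in F(x_0)$ with $x_0$ feasible. Then the conclusions of Theorem~\ref{main} hold for the program of minimizing $F(x)$ over the feasible points and the program of minimizing $F(x)+L(G(x))$ over $\Omega$, where $L$ is the Lagrange process at $y_0$.
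\end{theorem}

\begin{proof}
Assume again that $y_0=0$. Let $W$ and $M$ be the sets of values of the two programs, and define $L$ as in Definition~\ref{defL} from the convex set
\[
E=\bigcup_{x\in\Omega}(G(x)+Z_+)\times(F(x)+Y_+).
\]
In Section~\ref{s3}, read $(g(x),f(x))$ as an arbitrary element of $G(x)\times F(x)$. Read $(g(x_0),f(x_0))$ as $(z_0,0)$ with $z_0\in G(x_0)\cap(-Z_+)$, and $(g(x_1),f(x_1))$ as a fixed element of $\big(G(x_1)\cap(-\Int Z_+)\big)\times F(x_1)$. The proofs of Theorem~\ref{key} and Proposition~\ref{same} then apply word for word. Sections~\ref{s4} and~\ref{s5} use only Theorem~\ref{key} and the fact that $0\in W$.
\end{proof}

\end{document}
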